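# Which convex neighborhoods let greediness and self-confidence help cooperation?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the spatial public goods game, a trait that makes players both greedy and self-confident has an optimal positive level on the square lattice with the von Neumann neighborhood. We ask which centrally symmetric convex neighborhoods share this property under weak selection. In the plane and in the large population limit, the von Neumann neighborhood is the only one, up to a change of lattice basis. For every sufficiently large group size $G$, we also determine the convex planar neighborhoods with the highest critical synergy factor $r^\star$. They are crosses made of three rows of sites. For these group sizes and in the large population limit, they give the sharp bound $r^\star\le 2G^2/(3G-1)$ for the traditional game under death–birth updating. In three dimensions, the optimal trait survives for convex neighborhoods of arbitrarily large size, but disappears when any fixed shape is sufficiently enlarged. From four dimensions on, it survives for cubes of long range. The proofs rest on lower bounds for the number of triangles that convexity forces in a lattice graph.

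**Highlights**

- Comparing all symmetric convex lattice neighborhoods under weak selection
- In large planar populations, only the von Neumann neighborhood has a positive optimal trait
- Three-row crosses are the least favorable convex planar neighborhoods for large groups
- The planar uniqueness fails in every higher dimension

## 1. Introduction

Spatial public goods games are usually studied on one or two standard neighborhoods, in the expectation that the conclusions are typical of local interaction. Under weak selection this expectation can be tested. On a vertex-transitive graph, random walks give the condition for cooperation success in closed form [1], and for group interactions this condition involves the clustering of the graph [2]. Explicit thresholds have been tabulated for square-lattice groups of 5, 9, 13 and 25 players [3]. On an arbitrary network, the threshold can be computed from a linear system [4]. These results evaluate a given structure. They leave open which thresholds the geometry of a lattice permits.

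The question is especially relevant to a model of Wang, Zhu and Szolnoki [5]. There, an organizer keeps a share $w_L$ of the goods produced by its group, and a player gives weight $w_R$ to its own strategy when updating. If both weights express one trait $w$, the critical synergy factor first falls and then rises with $w$ on the von Neumann neighborhood. On the Moore neighborhood this optimum is lost in large populations, a difference that the authors attribute to triangles. A few triangles are not enough to cause the loss, however. In a large group, about one third of all pairs of neighbors must be linked. It is therefore unclear which of the two neighborhoods is the exception.

We answer this question for convex neighborhoods. This class covers every rule of the form "interact with everyone within a given distance", in any norm and on any Bravais lattice. In the plane, the von Neumann neighborhood is the unique exception in the large population limit (Theorem 1). For sufficiently large groups we then find the exact minimum number of triangles, and with it the highest possible threshold for all $w_L,w_R<1$ (Theorem 2). Finally, we show that the picture changes in three dimensions and again in four (Theorem 3).

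Two classical ideas enter the proofs. One is Minkowski's device of taking midpoints of lattice points that agree modulo 2. The other is to follow the least point of an intersection of convex sets, as in the proof of the fractional Helly theorem [6, Section 8.1]. The long-range bounds of Theorem 3(b) are consequences of known results in convex geometry [7–10]. To our knowledge, the lattice results in Theorems 1, 2 and 3(a) are new.

Section 2 defines the model, and Section 3 contains the results. Section 4 gives examples, and Section 5 concludes. Two longer arguments are placed in the appendices.

## 2. Model

A *neighborhood* is a finite set $\Omega=-\Omega\subset\mathbb Z^d$ that contains the origin and generates $\mathbb Z^d$. It is *convex* if it contains every lattice point of its convex hull. Two distinct sites are linked when their difference lies in $\Omega$. We write
$$G=|\Omega|=k+1=2n+1,$$
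so $G$ is the group size, $k$ is the degree, and $n$ is the number of links per site. Two neighborhoods are *equivalent* if they differ by a change of basis of $\mathbb Z^d$.

The population occupies a periodic lattice of $N=L^d$ sites. We assume throughout that $N>2G$ and $L>3\max_{x\in\Omega}\|x\|_\infty$, so that no triangle wraps around the boundary.

The game is that of Ref. [5], with unit cost. Agent $i$ has strategy $s_i\in\{0,1\}$, organizes the group $\Omega_i=i+\Omega$, and receives the average payoff
$$\pi_i=\frac rG\Bigg\{w_L\sum_{j\in\Omega_i}s_j+\frac{1-w_L}{k}\sum_{g\in\Omega_i\setminus\{i\}}\ \sum_{j\in\Omega_g}s_j\Bigg\}-s_i .$$
Its fitness is $F_i=\exp(\delta\pi_i)$, with $\delta\to0^+$. A randomly chosen agent $i$ keeps its strategy with weight $w_RF_i$ and copies each neighbor $j$ with weight $(1-w_R)F_j/k$. Both parameters lie in $[0,1]$, and $w_R=1$ is understood as a limit. The traditional game under death–birth updating is $w_L=1/G$, $w_R=0$.

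A *triangle* is a set of three mutually linked sites, which may be collinear. Let $T$ be the number of triangles per site, that is, the number of their translation classes in $\mathbb Z^d$. The three-step return probability of a random walk is $p^{(3)}=6T/k^3$. We define the *openness* of the neighborhood by
$$\gamma=1-\frac1k-\frac{6T}{k^2}. \tag{1}$$
This is the probability that two independently chosen neighbors of an agent are distinct and not linked.

A single cooperator fixates with probability above $1/N$ when $r>r^\star$. The threshold is given by Eq. (11) of Ref. [5], whose derivation uses only that the graph is simple, connected and vertex-transitive. In our notation it reads
$$r^\star=\frac{G\,[N(1+w_R)-2]}{N\,[2-\gamma(1-w_L)(1-w_R)]-2G}. \tag{2}$$
For fixed $N$, $G$ and $w_L,w_R<1$, it increases strictly with $\gamma$, and so decreases strictly with $T$.

## 3. Theoretical analysis

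### 3.1. The condition for a useful shared trait

Set $w_L=w_R=w$. We call the trait *useful* if $r^\star(w)<r^\star(0)$ for some $w$. By Eq. (2), $dr^\star/dw$ has the sign of
$$g(w)=N[2-\gamma(1-w)^2]-2G-2\gamma(1-w)[N(1+w)-2].$$
We have $g'(w)=2\gamma[N(1+w)-2]\ge0$ and $g(1)=2(N-G)>0$. Hence the trait is useful exactly when $g(0)<0$, that is, when
$$N(2-3\gamma)<2G-4\gamma . \tag{3}$$
In that case $r^\star$ has a unique interior minimum $w_0$. Otherwise $r^\star$ is strictly increasing, and we put $w_0=0$.

As $N\to\infty$, the optimum $w_0$ has a positive limit exactly when $\gamma>2/3$. The limit is then $\sqrt{4-2/\gamma}-1$, in agreement with Ref. [5]. The relevant quantity is thus
$$2-3\gamma=\frac{9T-n(2n-3)}{2n^2}. \tag{4}$$

One planar family will appear repeatedly. For $P\ge1$ and $1\le m\le P+1$, the *cross*
$$X_{P,m}=\{(j,0):|j|\le P\}\ \cup\ \pm\{(j,1):0\le j<m\}$$
is a convex neighborhood with $n=P+m$. The von Neumann neighborhood is $X_{1,1}$.

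To count its triangles, consider any convex planar neighborhood whose central row is $\{(j,0):|j|\le P\}$ and whose row at height $y$ has $m_y$ points. There are $\binom P2$ classes of triangles inside one row. A horizontal link of length $j\le P$ has $(m_y-j)_+$ common neighbors at relative height $y\neq 0$, where $x_+=\max(x,0)$. Hence the triangles with a horizontal side number
$$\binom P2+2\sum_{y\ge1}\sum_{j=1}^P(m_y-j)_+ . \tag{5}$$
A cross has no other triangles, so
$$T(X_{P,m})=\binom P2+m(m-1). \tag{6}$$

### 3.2. The uniqueness of the von Neumann neighborhood

**Theorem 1.** *Let $\Omega\subset\mathbb Z^2$ be a convex neighborhood.*

*(a) If $\Omega$ is equivalent to the von Neumann neighborhood, the trait is useful for every $N$, and $w_0\to2/\sqrt3-1$ as $N\to\infty$.*

*(b) If $\Omega$ is equivalent to $X_{2,1}$, the trait is useful for every $N$, but $w_0\to0$.*

*(c) In every other case, $r^\star(w)$ is strictly increasing on $[0,1]$ whenever $N\ge116\,G$.*

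We first show that convexity forces triangles in any dimension. For each class $\chi\in(\mathbb Z/2)^d$, let $n_\chi$ be the number of pairs $\pm a$ of nonzero points of $\Omega$ in that class. Thus $\sum_\chi n_\chi=n$.

**Lemma 1.** *Every convex neighborhood satisfies*
$$T\ge n_0^2+\sum_{\chi\ne0}n_\chi(n_\chi-1). \tag{7}$$
*If there is a non-collinear triangle, the right-hand side can be increased by 2.*

*Proof.* Fix any Euclidean inner product. Take two different nonzero pairs $\pm a,\pm b$ in the same class, with $|a|\ge|b|$. By convexity, $x=(a+b)/2$ and $y=(a-b)/2$ are distinct nonzero points of $\Omega$. Hence $\{0,x,a\}$ and $\{0,y,a\}$ are triangles. For each nonzero pair $\pm a$ in the zero class, we also allow $b=0$, which gives the single triangle $\{0,a/2,a\}$.

Since $x\cdot y=(|a|^2-|b|^2)/4\ge0$, each of these triangles has an angle of at least $90^\circ$ opposite to the side $[0,a]$. This side is therefore strictly the longest. The triangle determines $\pm a$ as its longest side, and $\pm b$ as twice the median to that side. Moreover, $\{0,x,a\}$ and $\{0,y,a\}$ are not translates when $x\ne y$, since a translation between them would fix the longest side. We have thus found $2\sum_\chi\binom{n_\chi}2+n_0$ different classes, which is Eq. (7).

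If there is a non-collinear triangle, choose the inner product that makes it equilateral. This triangle and its negative are two further classes, because all their angles are acute. ∎

*Proof of Theorem 1.* Suppose first that there is a non-collinear triangle. There are four classes $\chi$, so Lemma 1 and the Cauchy–Schwarz inequality give
$$T\ge n_0^2+\sum_{\chi\ne0}\Big(n_\chi-\frac12\Big)^2+\frac54\ \ge\ \frac14\Big(n-\frac32\Big)^2+\frac54 .$$
Substituting into Eq. (4), we obtain
$$2-3\gamma\ \ge\ \frac{(n-15/2)^2+9}{8n^2}=\frac1{58}+\frac{(10n-87)^2}{928\,n^2}\ \ge\ \frac1{58}.$$
Condition (3) then fails for $N\ge116\,G$.

Suppose now that all triangles are collinear. Choose independent $u,v\in\Omega$ with the least value of $|\det(u,v)|$. The convex hull of $0,u,v$ contains no other lattice point, since such a point would give a smaller nonzero determinant. Hence $u,v$ form a lattice basis, and we use them as coordinate vectors.

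If $(i,j)\in\Omega$ with $i,j\ge1$, then
$$(1,1)=\frac{(i,j)+(j-1)(1,0)+(i-1)(0,1)}{i+j-1}\in\Omega,$$
which gives a non-collinear triangle. The same argument applies in the other quadrants, so $\Omega$ lies on the axes. It cannot contain both $(2,0)$ and $(0,2)$, whose midpoint is $(1,1)$. Therefore $\Omega$ is equivalent to $X_{n-1,1}$, and Eqs. (4) and (6) give
$$2-3\gamma=\frac{(5n-6)(n-3)}{4n^2}.$$
For $n=2$ we get $\gamma=3/4$, which is case (a). For $n=3$ we get $\gamma=2/3$, which is case (b). For $n\ge4$ the right-hand side is at least $7/32$, and condition (3) again fails for $N\ge116\,G$. ∎

Convexity cannot be dropped. If every nonzero point of $\Omega$ has an odd coordinate sum, there are no triangles, and $\gamma>2/3$ for all $k\ge4$.

### 3.3. The least favorable planar neighborhoods

For large groups, Lemma 1 guarantees about $n^2/4$ triangles. The true minimum is about $n^2/3$, and it can be found exactly.

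**Theorem 2.** *There is an absolute constant $G_0$ such that every convex neighborhood in $\mathbb Z^2$ with $G\ge G_0$ satisfies*
$$T\ge\left\lceil\frac{n(n-2)}3\right\rceil=\left\lceil\frac{(G-1)(G-5)}{12}\right\rceil. \tag{8}$$
*Equality holds exactly when $\Omega$ is equivalent to $X_{n-m,m}$ with $n-1\le3m\le n+2$. Consequently, for fixed $N$ and any $w_L,w_R<1$, these crosses are the only convex planar neighborhoods of size $G$ that maximize $r^\star$.*

In these crosses, the central row is about four times as long as each outer row. By Eqs. (1), (2) and (8), for $G\ge G_0$ we have
$$\gamma\le\frac{G+1}{2(G-1)},\qquad\qquad \lim_{N\to\infty}r^\star\big|_{w_L=1/G,\ w_R=0}\le\frac{2G^2}{3G-1}. \tag{9}$$
Both bounds are attained whenever $G\equiv\pm1\pmod 6$.

*Proof.* All constants implied by $O(\cdot)$ are absolute.

We first choose coordinates in which the central row is long. If $G>(2M)^2$ for an integer $M$, two points $a,b\in\Omega$ agree modulo $2M$. Then $(a-b)/2=Mv$ belongs to $\Omega$ for some nonzero lattice vector $v$. After a change of basis, $v$ is horizontal, and the central row is $\{(j,0):|j|\le P\}$ with $P\ge M$. So we may assume that $P$ is as large as we wish.

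Let $h\ge1$ be the greatest height of a point of $\Omega$. Let $\ell_y$ be the length of the horizontal chord of the convex hull at height $y$. This function is even and concave on $[-h,h]$. Row $y$ has $\ell_y+O(1)$ points, and $\alpha=\ell_0/2$ satisfies $P\le\alpha<P+1$. We distinguish three cases.

*Case 1: $h=1$ and $\ell_1<\alpha$.* The top row has $m=\ell_1+1\le P+1$ points, so a shear maps $\Omega$ to $X_{P,m}$. With $P=n-m$, Eq. (6) becomes
$$T=\frac{n(n-2)}3+\frac{(n-3m)(n-3m+1)}6 .$$
The last term is $0$ or $1/3$ when $n-3m\in\{-2,-1,0,1\}$, and at least $1$ otherwise. This proves Eq. (8) and its equality condition within this case. It remains to show that $T>n^2/3$ in the other two cases.

*Case 2: $h=2$, or $h=1$ and $\ell_1\ge\alpha$.* Write $\ell_1=b_1\alpha$ and $\ell_2=b_2\alpha$, with $b_2=0$ if $h=1$. Then
$$0\le b_2\le2,\qquad 1+b_2/2\le b_1\le2,\qquad n=(1+b_1+b_2)\alpha+O(1).$$
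By Eq. (5), the triangles with a horizontal side number
$$\big[\tfrac12+\phi(b_1)+\phi(b_2)\big]\alpha^2+O(\alpha),\qquad \phi(x)=x^2-(x-1)_+^2 .$$
Here $\phi(b_1)=2b_1-1$. Also $\phi(b_2)\ge\frac34b_2^2$, which is clear for $b_2\le1$ and is equivalent to $(2-b_2)(3b_2-2)\ge0$ for $b_2\ge1$.

When $h=2$, there is one further class $\{0,x,x+x'\}$ for each ordered pair $x,x'$ in row 1 whose sum lies in row 2. Let $I_0$ and $I_2$ be the chords at heights 0 and 2. The chord at height 1 contains $J=(I_0+I_2)/2$. The set
$$\{(x,x')\in J^2:x+x'\in I_2\}$$
is a square of side $(1+b_2/2)\alpha$ with two corner triangles of leg $\alpha$ removed. It therefore contains $(b_2+b_2^2/4)\alpha^2+O(\alpha)$ lattice points.

Adding these counts gives $3T-n^2\ge f\alpha^2-O(\alpha)$, where
$$f=6b_1-\tfrac32+3b_2+3b_2^2-(1+b_1+b_2)^2 .$$
The function $f$ is concave in $b_1$, so it suffices to check the endpoints:
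$$f\big|_{b_1=2}=\tfrac32-3b_2+2b_2^2\ge\tfrac38,\qquad f\big|_{b_1=1+b_2/2}=\tfrac12+\tfrac34b_2^2 .$$
Hence $T>n^2/3$ when $P$ is large.

*Case 3: $h\ge3$.* Appendix A proves that
$$T\ge\big(0.34-O(1/P)\big)\,n^2. \tag{10}$$
This also exceeds $n^2/3$ when $P$ is large.

The statement about $r^\star$ follows because Eq. (2) decreases strictly with $T$. ∎

### 3.4. The role of dimension

For an origin-symmetric convex body $K\subset\mathbb R^d$, let $C(K)$ be the probability that two independent uniform points of $K$ have their difference in $K$. Approximation by Riemann sums shows that the neighborhoods $RK\cap\mathbb Z^d$ have
$$\gamma\to1-C(K)\qquad\text{as the range }R\to\infty .$$

**Theorem 3.**

*(a) Every convex neighborhood in $\mathbb Z^d$ satisfies $\gamma\le1-3/2^{d+1}+2/k$. For each $d\ge2$, there are convex neighborhoods of arbitrarily large size with $\gamma>1-3/(2^d+2)$. For $d\ge3$, these have a positive optimal trait in the large population limit.*

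*(b) In the plane, $9/16\le C(K)\le1-3\sqrt3/(4\pi)$, and the bounds are attained by parallelograms and ellipses, respectively. In three dimensions, $C(K)\ge(21+\pi)/64>1/3$. For a cube, $C(K)=(3/4)^d$, which is below $1/3$ when $d\ge4$.*

Thus, in large populations, a sufficiently enlarged fixed shape has no positive optimal trait in two or three dimensions. A sufficiently large cube has one in four or more dimensions.

*Proof.* Part (b) is proved in Appendix B. For part (a), Lemma 1 and the Cauchy–Schwarz inequality give $T\ge n^2/2^d-n$. Eq. (1) turns this into the upper bound.

For the construction, let $V=\{0,1\}^{d-1}\setminus\{0\}$. For $m\ge1$, define
$$Y_m=\{(0,t):|t|\le2m\}\ \cup\ \pm\{(x,t):x\in V,\ m\le t\le2m-1\}\ \subset\ \mathbb Z^{d-1}\times\mathbb Z .$$
This set generates $\mathbb Z^d$. We check that it is convex.

The convex hull of $\pm V$ satisfies $|x_i|\le1$ and $|x_i-x_j|\le1$, so its only lattice points are $0$ and $\pm V$. Each $x\in V$ is an extreme point of this hull. Indeed, $x$ has a coordinate equal to 1, so a convex combination representing it can only use points of $V$, and $x$ is a vertex of the unit cube. Taking the hull of $Y_m$ therefore does not extend the columns over $\pm V$. It does not extend the central column either, since all heights lie in $[-2m,2m]$.

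Three numbers with absolute values in $[m,2m-1]$ cannot sum to zero. Hence every triangle has a vertical side, and counting as in Eq. (5) gives
$$T=\binom{2m}2+(2^{d-1}-1)\,m(m-1),\qquad n=Dm,\qquad D=2^{d-1}+1 .$$
Substituting into Eq. (1),
$$\gamma=1-\frac3{2D}+\frac{2D-3}{Dk}>1-\frac3{2^d+2}.$$
For $d\ge3$, the right-hand side is at least $7/10>2/3$. ∎

## 4. Numerical examples

Table 1 evaluates Eqs. (1) and (2) for several neighborhoods. The entries come from exact triangle counts, without simulation. The thresholds for the planar von Neumann, Moore, diamond and $5\times5$ neighborhoods agree with Ref. [3].

**Table 1.** Openness, traditional death–birth threshold and optimal trait as $N\to\infty$. The pinwheel is the Moore neighborhood together with $\pm(2,1)$ and $\pm(-1,2)$.

| $d$ | Neighborhood | $G$ | $T$ | $\gamma$ | $r^\star$ | $w_0$ |
|---|---|---|---|---|---|---|
| 2 | von Neumann | 5 | 0 | 3/4 | 3.571 | 0.155 |
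| 2 | $X_{2,1}$ | 7 | 1 | 2/3 | 4.900 | 0 |
| 2 | triangular lattice | 7 | 2 | 1/2 | 4.455 | 0 |
| 2 | Moore | 9 | 4 | 1/2 | 5.786 | 0 |
| 2 | diamond of radius 2 | 13 | 10 | 1/2 | 8.450 | 0 |
| 2 | $X_{4,2}$ or pinwheel | 13 | 8 | 7/12 | 8.895 | 0 |
| 2 | $5\times5$ square | 25 | 48 | 11/24 | 16.026 | 0 |
| 2 | $X_{8,4}$ | 25 | 40 | 13/24 | 16.892 | 0 |
| 3 | von Neumann | 7 | 0 | 5/6 | 5.444 | 0.265 |
| 3 | $Y_{10}$ | 101 | 460 | 0.714 | 78.109 | 0.095 |

For the Moore neighborhood, condition (3) reduces to $N<32$. This explains why Ref. [5] found an optimum at $N=25$ and none in larger systems.

The pinwheel attains equality in Eq. (8) without being a cross. The description of the equality cases in Theorem 2 therefore needs a lower limit on the group size.

## 5. Conclusion

The conflict between greediness and self-confidence produces an optimal trait in a large population only if the openness of the neighborhood exceeds $2/3$. In the plane, convexity forces enough triangles to prevent this in every case but one. The Moore neighborhood thus shows the typical behavior, and the von Neumann neighborhood is the exception.

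The same geometry constrains the traditional game. For large planar groups in the large population limit, its threshold is at most about $2G/3$, and the extreme is reached by thin crosses. When a fixed convex shape is enlarged, $r^\star/G$ tends to $1/(1+C(K))$, which always lies between $0.630$ and $0.640$. The choice of shape then matters by less than two percent.

Two questions remain open. We expect the inequality in Eq. (8) to hold for every group size, but we have proved it only for $G\ge G_0$, and the constant that our argument yields is large. In dimensions $d\ge3$, Theorem 3(a) determines the least value of $1-\gamma$ for large groups only to within a factor of two.

## Appendix A. Neighborhoods with at least seven rows

We prove Eq. (10). The main tool counts triangles through intersections of translates of a half-size body.

**Lemma 2.** *Let $K\subset\mathbb R^2$ be a compact origin-symmetric convex body with $K\cap\mathbb Z^2=\Omega$. Put $Q=K/2$, and let $\nu(t)$ be the number of lattice points in $t+\operatorname{int}Q$. If a linear function attains its minimum on $Q$ only at $q$, then $\nu(q)\le n$ and*
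$$T\ge\binom{\nu(q)}2+\big(n-\nu(q)\big)\min_t\nu(t). \tag{A.1}$$

*Proof.* Order the plane by this linear function, breaking ties with a second, independent one. Sites $x\ne y$ are linked exactly when $x+Q$ meets $y+Q$. For a link, let $\xi(x,y)$ be the least point of the intersection.

If $\xi(x,y)$ is interior to $y+Q$, then $\xi(x,y)=x+q$. Otherwise a small step toward $x+q$ would give a smaller point of the intersection. We call such a link *special at $x$*. The links special at the origin are $\{0,y\}$ with $y\in q+\operatorname{int}Q$, and no link is special at both ends. So exactly $\nu(q)$ of the $n$ translation classes of links are special.

Call a site $z\ne x,y$ a *witness* of the link $\{x,y\}$ if $\xi(x,y)\in z+\operatorname{int}Q$. Then $\{x,y,z\}$ is a triangle, and $\xi(x,y)$ is the least point common to the three translates. A special link has $\nu(q)-1$ witnesses. Any other link has at least $\min\nu$ witnesses, because neither endpoint is counted in $\nu(\xi(x,y))$.

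Suppose a triangle arises from two of its links, say $\{x,y\}$ and $\{x,z\}$. The least common point is then interior to both $y+Q$ and $z+Q$, so both links are special at $x$. This point is $x+q$, which is not interior to $x+Q$, so the triangle does not arise from its third link. At most $\binom{\nu(q)}2$ classes are therefore counted twice, and none three times. Subtracting them from the number of witnesses gives Eq. (A.1). ∎

**Row sums.** Assume $h\ge3$, and put
$$\Sigma=\sum_{y=-h}^{h}\ell_y,\qquad A=\ell_{-h}+\ell_{-h+2}+\dots+\ell_{h-2},\qquad B=\ell_{-h+1}+\ell_{-h+3}+\dots+\ell_{h-1}.$$
Then $\Sigma=A+B+\ell_h$ and $2n=\Sigma+O(h)$. Concavity gives $\Sigma\ge h\ell_0\ge2Ph$, so $h=O(n/P)$.

Let $\sigma=\ell_{h-1}-\ell_h$. The numbers $2\ell_y-\ell_{y-1}-\ell_{y+1}$ for $|y|<h$ are nonnegative and sum to $2\sigma$. Those with $y\not\equiv h\pmod2$ sum to $2(B-A)$. Hence $0\le B-A\le\sigma$. Also,
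$$\Sigma\ge(2h-1)\ell_{h-1}\ge5(\sigma+\ell_h).$$
With $\beta=(B-A)/\Sigma$ and $\lambda=\ell_h/\Sigma$, we conclude that
$$\beta,\ \lambda,\ \sigma/\Sigma\in[0,\tfrac15],\qquad A/\Sigma=\tfrac12(1-\beta-\lambda).$$

**Choice of the body.** Extend the two uppermost non-horizontal edges of the convex hull of $\Omega$ upward until they meet or reach height $h+1-1/\Sigma$. Do the same at the bottom. The resulting body $K_1$ is convex and symmetric, and it has the same lattice points. Its chord at height $h+s$ has length $(\ell_h-s\sigma)_+$ for $0\le s<1-1/\Sigma$.

A site $z$ lies in $t+\frac12\operatorname{int}K_1$ exactly when $2(z-t)$ lies in $\operatorname{int}K_1$. Up to reflection, the heights of the points $2(z-t)$ form the set $h+s+2\mathbb Z$ for some $s\in[0,1]$. At most $h+1$ of these heights meet $K_1$, and each chord contributes at least half its length minus one.

The chord length is linear between consecutive integers in $[-h,h]$, since the hull has lattice vertices. So the chords at heights $-h+s,\dots,h-2+s$ have total length $A+s(B-A)$. Including the chord at height $h+s$, we get
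$$\nu(t)\ge\tfrac12\Big[A+s(B-A)+(\ell_h-s\sigma)_+\,\mathbf 1_{\{s<1-1/\Sigma\}}\Big]-(h+1). \tag{A.2}$$
This remains valid for any body containing $K_1$.

Since $0\le5\beta\le1$, we have
$$s\beta+(\lambda-s/5)_+\ \ge\ s\beta+5\beta(\lambda-s/5)=5\beta\lambda .$$
For $s\ge1-1/\Sigma$, we use instead $s\beta\ge\beta-1/\Sigma\ge5\beta\lambda-1/\Sigma$. In both cases Eq. (A.2) yields
$$\min\nu\ge\theta n-O(h),\qquad\theta=\tfrac12(1-\beta-\lambda)+5\beta\lambda .$$

The bracket in Eq. (A.2) equals $A+\ell_h$ at $s=0$ and $B$ at $s=1$. The larger of these is $\theta_0\Sigma$, where
$$\theta_0=\tfrac12(1+u),\qquad u=|\beta-\lambda|\le\tfrac15 .$$
Take a point $v$ just outside $K_1$, at height 0 or 1, with the parity that selects this larger value. Let $K$ be the convex hull of $K_1$ and $\pm v$. If $v$ is close enough to $K_1$, then $K\cap\mathbb Z^2=\Omega$. A linear function separating $v$ from $K_1$ attains its minimum on $K$ only at $v$. So Lemma 2 applies with $q=v/2$, and $\nu(q)\ge\theta_0n-O(h)$.

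**The final estimate.** With $\mu=\min(\beta,\lambda)$, we can write
$$\theta=\tfrac12(1-u)-5\mu\big(\tfrac15-u-\mu\big).$$
Since $0\le\mu\le\frac15-u$, it follows that
$$\tfrac12(1-u)-\tfrac54\big(\tfrac15-u\big)^2\le\theta\le\theta_0 .$$

The function $x^2/2+(n-x)y$ is nondecreasing in $y$ for $x\le n$, and nondecreasing in $x$ for $x\ge y$. We may therefore insert the two lower bounds into Eq. (A.1):
$$\begin{aligned}
\frac T{n^2}+O\Big(\frac1P\Big)&\ge\tfrac12\theta_0^2+(1-\theta_0)\theta\\
&\ge\tfrac18(1+u)^2+\tfrac14(1-u)^2-\tfrac58\big(\tfrac15-u\big)^2\\
&=\tfrac7{20}-\tfrac14u^2\ \ge\ 0.34 .
\end{aligned}$$
This proves Eq. (10).

## Appendix B. Long-range neighborhoods

We prove Theorem 3(b). Here $|\cdot|$ denotes volume, or surface area when applied to a boundary.

For a cube, the coordinates are independent and each contributes the factor $3/4$. The quantity $C(K)$ is invariant under linear maps, which gives $9/16$ for all parallelograms.

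The Riesz rearrangement inequality [7, Theorem 3.7] states, for indicator functions, that $\iint\mathbf 1_K(x)\mathbf 1_K(y)\mathbf 1_K(x-y)\,dx\,dy$ does not decrease when $K$ is replaced by the centered ball of equal volume. For a disk, $C=1-3\sqrt3/(4\pi)$, the familiar clustering coefficient of planar random geometric graphs [11]. This proves the upper bound.

For the lower bounds, put $Q=K/2$. The measure of the pairs $(x,y)$ for which $Q$, $x+Q$ and $y+Q$ meet pairwise is $C(K)\,4^d|Q|^2$. It is at least the measure of the pairs for which all three have a common point. The latter is the volume of Schneider's second-order difference body [8]; see Ref. [9] for its connection with projection bodies in three dimensions. We include the short calculation that we need.

By continuity, assume that $Q$ is smooth with positive curvature. Fix a downward direction, and classify the triples by the boundaries on which their lowest common point lies.

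*Exactly one boundary.* The point is the lowest point of one translate and is interior to the other two. These triples have measure $3|Q|^2$.

*Exactly two boundaries.* There are three choices of the pair. As in Lemma 2, its difference ranges over $2Q$ with two disjoint translates of $\operatorname{int}Q$ removed. The third center then ranges over a translate of $\operatorname{int}Q$. These triples have measure $3(2^d-2)|Q|^2$.

The two types together contribute $9|Q|^2$ for $d=2$, which gives $C(K)\ge9/16$. For $d=3$ they contribute $21|Q|^2$, and there is a third type.

*All three boundaries, $d=3$.* Take $a_1,a_2,a_3\in\partial Q$ with independent outer unit normals $u_1,u_2,u_3$, such that the downward direction is a positive combination of the normals. Then $a_1$ is the unique lowest point common to $Q$, $a_1-a_2+Q$ and $a_1-a_3+Q$. The map
$$(a_1,a_2,a_3)\mapsto(a_1-a_2,\ a_1-a_3)$$
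is therefore injective on these triples. Its Jacobian is $|\det(u_1,u_2,u_3)|$. For almost every triple, exactly one of the eight sign choices $(\pm a_1,\pm a_2,\pm a_3)$ meets the condition on the normals. So this type has measure at least
$$\frac18\int_{(\partial Q)^3}|\det(u_1,u_2,u_3)|\ \ge\ \frac18\int_{(\partial Q)^3}\det(u_1,u_2,u_3)^2=\frac34\det\int_{\partial Q}uu^{\mathsf T}.$$

By Petty's theorem [10], every convex body in $\mathbb R^3$ has a volume-preserving linear image for which $\int_{\partial Q}uu^{\mathsf T}=\frac13|\partial Q|\,I$. We may assume that $Q$ is in this position. The last expression is then $|\partial Q|^3/36$, which is at least $\pi|Q|^2$ by the isoperimetric inequality. Adding the three types gives $C(K)\ge(21+\pi)/64$. ∎
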